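# Sublogarithmic Regret and Its Limits in Quantum Safe-Set Bayesian Optimization with Shared Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum Safe-Set Bayesian Optimization (Q-Safe BO) tunes actuator forces using Quantum Monte Carlo (QMC) estimation, which needs $O(1/\epsilon)$ queries for accuracy $\epsilon$. Its regret bound after $T$ queries is a power of $\log T$ that grows with the number of actuators. Its responses, however, are described as a deterministic value plus measurement noise, and QMC does not use this structure. We determine what the structure is worth when the oracle's outcome register labels the noise draw in the same way for every configuration. The learner can neither choose a label nor decode it.

If responses are stored at resolution $h$, comparing two configurations through their own oracles takes $\Theta(\min\{1/\epsilon,\log(1/h)\})$ queries for $\epsilon\ge4h$. For the squared-exponential kernel in any fixed dimension and $h=T^{-2}$, we give an algorithm with expected regret $O(\sqrt{\log T})$ against the best configuration in the current nominal safe set. We prove a matching $\Omega(\sqrt{\log T})$ lower bound on every fixed finite set of at least two configurations, for all quantum learners that select configurations classically. If the first nominal safe set is instead a convex body, the expected regret can be bounded independently of $T$. Both rates lie below the $\Omega(\log T)$ bound known for unrestricted reward oracles.

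## 1 Introduction

Before two fuselage sections are joined, actuators deform one of them to match the other. The forces must be found from noisy measurements, and every force vector that is tried must respect a material failure criterion. Liu, Liu, Rhone and Wang (2025) proposed Q-Safe BO for this task. It searches a nominal safe set certified by a model of the constraint, and it estimates each mean response by QMC. For $d$ actuators and the squared-exponential (SE) kernel, they state a nominal-set regret bound of $O((\log T)^{3(d+1)/2}\log\log T)$ under bounded noise, with further logarithmic factors under bounded variance.

Existing lower bounds suggest that only the power of the logarithm can be improved. With unrestricted reward oracles, two configurations already force expected regret $\Omega(\log T)$ (Liu, Li and Lui, 2026a). Those hard instances encode the mean in the amplitudes of a Bernoulli variable. The access model of Q-Safe BO (its Sec. 3.2.2) describes a more specific mechanism: a structural model returns a deterministic value, noise is added, and the outcome is represented at finite precision.

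We study this mechanism when the outcome register identifies the noise draw, a condition that we call *shared additive noise* (Assumption 1). A learner who only samples may gain nothing from it, because the labels may never repeat. A quantum learner receives all labels in superposition. The states prepared at two configurations then differ essentially by a shift of the response register, and this shift is the difference of the two objective values.

Let $h$ be the resolution of the response register and let $b=\log(1/h)$. Under shared additive noise, our contributions are the following.

- **Estimation.** Estimating a difference to accuracy $\epsilon\ge4h$ from the two oracles takes $\Theta(\min\{1/\epsilon,b\})$ queries (Theorem 1).
- **Upper bound.** For $h\le T^{-2}$, expected nominal-set regret $O(\sqrt b)$ is attainable for linear, SE and sufficiently smooth Matérn kernels, however the nominal safe sets change between stages (Theorem 2).
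- **Lower bound.** For $h\le T^{-2}$, on a finite set of at least two configurations with a nonsingular kernel matrix, every learner has worst-case expected regret $\Omega(\min\{\sqrt b,\log T\})$ (Theorem 3). For the kernels above and $h=T^{-2}$, the minimax rate is therefore $\Theta(\sqrt{\log T})$.
- **Continuous forces.** For linear and SE kernels and $h\le T^{-2}$, the expected regret falls to $O(1)$ if the first nominal safe set is a convex body (Theorem 4).

Sec. 2 reviews related work. Sec. 3 presents the model and the algorithm, Sec. 4 treats the discrete and continuous cases, and Sec. 5 concludes. The proofs are in the appendices.

## 2 Related Work

### 2.1 Quantum Bandits and Safe Optimization

Wan et al. (2023) obtained polylogarithmic regret from quantum reward oracles, and Dai et al. (2023) and Hikima et al. (2024) extended the approach to kernels. Liu, Li and Lui (2026a) proved that the minimax regret with $K$ arms is $\Theta(K\log(1+T/K))$. They later proved $\Omega(d^{3/2}\log(1+T/d^{3/2}))$ for linear rewards (2026b), and Zhang, Wu and Lin (2026) carried this bound to a convex action set in their study of safe quantum bandits. These lower bounds concern unrestricted oracles and do not conflict with our upper bounds.

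From Liu, Li and Lui (2026a) we borrow the idea of truncating a learner and testing it against an interval of alternatives. Their polynomial argument does not apply here, because our oracles depend discontinuously on the mean.

On the classical side, reusing a seed across configurations is known as common random numbers (Glasserman and Yao, 1992). It requires control of the seed. Without noise, constant regret is attainable for the SE kernel (Iwazaki, 2025). Our selection rule follows Saha (2021), and our counting argument follows Russo and Van Roy (2013).

### 2.2 Hidden Shift Algorithms

Ettinger and Høyer (2000) showed that logarithmically many queries determine a cyclic hidden shift. Bacon, Childs and van Dam (2006) proved a matching bound for copies of coset states. A noisy version is treated in arXiv:2612.49354. Our Proposition 1 is a variant of these Fourier measurements, and Lemma 2 uses the sequential testing idea of Ettinger, Høyer and Knill (2004).

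Regret adds a requirement to this problem: queries to the two oracles have different costs, and the learner does not know which is cheaper. The rate $\sqrt{\log T}$ arises from this asymmetry.

## 3 Quantum Safe-Set Bayesian Optimization with Shared Additive Noise

### 3.1 Problem Definition and Formulation

A configuration is a force vector $x$ in a box $\mathcal A\subset\mathbb R^d$. The objective $f$ lies in the reproducing kernel Hilbert space of a continuous kernel $k$ with feature map $\phi$. We rescale so that $k(x,x)\le1$ and $\|f\|_k\le1/4$.

At stage $s$ the learner receives a nonempty compact nominal safe set $\widehat S_s\subseteq\mathcal A$, which may depend on the past. All queries of that stage must lie in $\widehat S_s$. Any guarantee that these sets are safe, such as Proposition 1 of Liu et al. (2025), therefore covers every query. Unlike in Q-Safe BO, a stage may query several configurations.

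The learner makes exactly $T$ queries. If query $t$ is made at $x_t$ during stage $s(t)$, the nominal-set regret is
$$\widetilde R_T=\sum_{t=1}^T\Big(\max_{x\in\widehat S_{s(t)}}f(x)-f(x_t)\Big).$$
We call each summand the *gap* of $x_t$. Gaps lie in $[0,1/2]$.

### 3.2 Optimization by Difference Estimation

#### 3.2.1 Quantum Oracle and Access Model

Each configuration has a unitary oracle with
$$\mathcal O_x|0\rangle=|\psi_x\rangle=\sum_{\omega\in\Omega}\sqrt{P_x(\omega)}\,|\omega\rangle|y_x(\omega)\rangle .$$
Here $\Omega$ is finite, and the integer $y_x(\omega)$ represents the response $hy_x(\omega)$. The response register is wide enough that no overflow occurs, so we index its basis by $\mathbb Z$.

A query applies $\mathcal O_x$ or $\mathcal O_x^\dagger$, possibly controlled, at a classically chosen $x$. The learner may keep quantum memory throughout.

**Assumption 1 (Shared additive noise).** There are a function $\xi:\Omega\to\mathbb R$ and constants $\sigma>0$ and $\kappa\in(0,1]$ such that, for all $x$ and $x'$:

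1. $|hy_x(\omega)-f(x)-\xi(\omega)|\le h$ whenever $P_x(\omega)>0$;
2. under $P_x$, the noise $\xi$ has mean zero and variance at most $\sigma^2$;
3. $\sum_\omega\sqrt{P_x(\omega)P_{x'}(\omega)}\ge\kappa$.

A single noise source followed by rounding satisfies the assumption with $\kappa=1$. Smaller $\kappa$ allows the noise law to vary with $x$. The learner knows $h,\sigma,\kappa$, but not $\xi$ or $P_x$.

Constants may depend on $k,\mathcal A,\sigma,\kappa$, and on the sets specified in Sec. 4. They never depend on $T$, $h$ or $f$. We take $h$ below a sufficiently small constant. For regret bounds with $h\le T^{-2}$, this excludes only bounded horizons.

#### 3.2.2 Quantum Difference Estimation

We use QMC in the following form.

**Lemma 1 (Kothari and O'Donnell, 2023, with median amplification).** *If an oracle encodes a variable with standard deviation at most $\sigma'$, its mean can be estimated to accuracy $\epsilon$ with failure probability $\delta\le1/2$ using $O((1+\sigma'/\epsilon)\log(1/\delta))$ queries.*

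Let $X|\omega\rangle|y\rangle=|\omega\rangle|y+1\rangle$. Fix configurations $x,r$, put $\Delta=f(x)-f(r)$, and define
$$p_u=\langle\psi_r|X^{-u}|\psi_x\rangle=\sum_{\omega:\,y_x(\omega)-y_r(\omega)=u}\sqrt{P_x(\omega)P_r(\omega)} .$$
By Assumption 1, these numbers are supported on five consecutive integers and sum to at least $\kappa$. More precisely,
$$p_u=0\ \text{ unless }|hu-\Delta|\le2h,\qquad \max_u p_u^2\ge a:=\kappa^2/25. \tag{1}$$
It is therefore enough to find one $u$ with $p_u\ne0$. The next lemma does so while placing most queries at $r$.

**Lemma 2 (Unbalanced comparison).** *Suppose $|\Delta|\le D$ is known, and let $n\ge2$ be an integer. There is a procedure $\mathrm{Compare}(x,r,n)$ whose output is always within $2h$ of $\Delta$. In expectation it makes $O(q)$ queries at $x$ and $O(nq)$ queries at $r$, where*
$$q=1+\frac{\log(2+D/h)}{\log n}.$$

We use $D=1$ unless another bound is specified. The better of Lemmas 1 and 2 is optimal.

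**Theorem 1 (Complexity of difference estimation).** *Let $\phi(x)$ and $\phi(r)$ be linearly independent, and let $4h\le\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$ depending on $x,r$. Under Assumption 1, the worst-case number of queries at $x$ and $r$ needed to estimate $f(x)-f(r)$ to accuracy $\epsilon$ with probability $2/3$, using no other configuration, is*
$$\Theta\big(\min\{1/\epsilon,\ b\}\big).$$

Near the resolution of the register, this is exponentially smaller than the cost of QMC.

#### 3.2.3 Safe BO Loop with Difference Estimation

The algorithm keeps a set $\mathcal F$ of candidate objectives, initially $\{u:\|u\|_k\le1/4\}$. For a compact set $S$, let $\mathcal M$ consist of the points that maximize some member of $\mathcal F$ on $S$. The *width* is
$$W=\max_{x,x'\in\mathcal M}\ \max_{u,u'\in\mathcal F}\ \big[(u-u')(x)-(u-u')(x')\big]\in[0,1].$$
The maximum is attained because $\mathcal F$ is compact in $C(\mathcal A)$. We call a maximizing $(x,x')$ a *widest pair*.

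If $f\in\mathcal F$, every point of $\mathcal M$ has gap at most $W$. Indeed, if $x^*$ maximizes $f$ and $x$ maximizes $u$, then $f(x^*)-f(x)\le(f-u)(x^*)-(f-u)(x)\le W$.

A *step* estimates $f(x)-f(x')$ for a widest pair and then *records* the estimate $\hat\Delta$. Recording keeps only those $u\in\mathcal F$ with
$$|u(x)-u(x')-\hat\Delta|\le\eta(W):=c_0W^{9/8},$$
where the constant $c_0$ is fixed in Lemma 3. Lemma 2 provides two ways to measure a pair, each with error at most $4h$:

- *directly*, by $\mathrm{Compare}(x,x',2)$;
- *through $r$ at level $j$*, by $\mathrm{Compare}(x,r,n)-\mathrm{Compare}(x',r,n)$ with $n=\lceil e^{j/4}\rceil$.

**Algorithm 1 (Main loop).** At each stage $s$, until the budget is spent:

1. Compute the width $W$ and a widest pair $(x,x')$ on $\widehat S_s$. Set $j=\sqrt{bW}$.
2. If $W\le\sqrt h$, query $x$ once and go to line 5.
3. If $j\le b^{1/10}$, measure the pair directly. Otherwise set $r=\mathrm{Reference}(\widehat S_s,j)$ and measure the pair through $r$ at level $j$.
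4. Record the estimate.
5. Read the constraint at $x$ and update the safety model.

**Algorithm 2 ($\mathrm{Reference}(S,j)$).** If $j>b^{1/10}$, first set $r=\mathrm{Reference}(S,j/2)$. Start a private candidate set equal to the whole ball, and repeat:

1. If the private set is empty, return any point of $S$. Otherwise compute its width $W$ and a widest pair $(x,x')$ on $S$.
2. If $W\le e^{-j}$, return $x$.
3. If $W>j^2/b$, estimate both mean responses by Lemma 1, each with accuracy $\eta(W)/4$ and failure probability $e^{-2j}$, and subtract.
4. Otherwise measure the pair through $r$ at level $j$, or directly if no $r$ was computed.
5. Record the estimate in the private set.

Let $\gamma_N$ be the maximum of $\frac12\log\det(I+K_N)$ over kernel matrices $K_N$ of $N$ points of $\mathcal A$.

**Theorem 2 (Regret for arbitrary nominal safe sets).** *Suppose Assumption 1 holds, $\gamma_N=O(N^{1/17})$, and $h\le T^{-2}$. For every sequence of nominal safe sets, Algorithm 1 satisfies*
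$$\mathbb E\widetilde R_T=O(\sqrt b).$$

By Theorem 5 of Srinivas et al. (2010), the condition on $\gamma_N$ holds for the linear kernel, the SE kernel, and Matérn kernels with $\nu>8d(d+1)$. For $h=T^{-2}$ the regret is $O(\sqrt{\log T})$, and $d$ affects only the constant. The proof also shows that each stage then uses $T^{o(1)}$ queries in expectation, so the comparator is refreshed frequently.

A simpler version needs no inverse queries and tolerates a constant level of hardware error.

**Proposition 1 (Forward queries with imperfect preparation).** *Under the hypotheses of Theorem 2, suppose the learner can only prepare pairs $|\psi_x\rangle|\psi_r\rangle$, each with trace-norm error at most $a/8$ conditionally on the past. Its other operations are exact. Then expected regret $O(b)$ is attainable.*

## 4 Optimal Regret for Discrete and Continuous Forces

### 4.1 Discrete Case

The simulation study and hardware experiments of Liu et al. (2025) use finite grids of configurations. On such sets, Theorem 2 cannot be improved when $1/h$ is polynomial in $T$.

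**Theorem 3 (Lower bound on finite sets).** *Let $S$ be a finite set of at least two configurations with a nonsingular kernel matrix, and let $\widehat S_s=S$ for all $s$. For all sufficiently large $T$, all $h\le T^{-2}$ and every learner, some instance satisfying Assumption 1 with $\kappa=1$ has*
$$\mathbb E\widetilde R_T=\Omega\big(\min\{\sqrt b,\ \log T\}\big).$$

SE and Matérn kernel matrices on distinct points are always nonsingular. When Theorem 2 also applies and $h=T^{-c}$ for a fixed $c\ge2$, the minimax regret is $\Theta(\sqrt{\log T})$.

The square root has a simple explanation. After $j$ queries to an apparently inferior configuration, the ranking is wrong with probability $e^{-\Theta(j)}$. The learner can then afford $e^{\Theta(j)}$ queries to the leader. At that ratio, each query to the inferior configuration yields $\Theta(j)$ bits of the difference. The difference has $\Theta(b)$ bits, so exploration ends when $j^2\asymp b$.

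### 4.2 Continuous Case

Call $S$ *thick* if there is $\rho\in(0,1]$ such that, for all $x\in S$ and $0<t\le1$, the set $S\cap B(x,t)$ contains an axis-parallel cube of side $\rho t$. Convex bodies and their finite unions are thick.

**Theorem 4 (Constant regret).** *Suppose Assumption 1 holds, the kernel is linear or SE, $h\le T^{-2}$, and $\widehat S_1$ is thick with a known constant $\rho$. Algorithm 1, with the initialization of Appendix D run in its first stage, satisfies $\mathbb E\widetilde R_T=O(1)$. The later nominal safe sets may be arbitrary.*

Nearby configurations differ by a short shift, so Lemma 2 measures a derivative to accuracy $\beta$ with $O(\log(1/\beta))$ queries. Analyticity then converts derivatives near a good configuration into information about the whole box. A finite grid removes this possibility.

### 4.3 Discussion

First, Assumption 1 is narrower than the formal oracle definition of Q-Safe BO, which leaves the meaning of the label open. It generally fails if the label is just a copy of the response. It also generally fails if noise enters each measurement node before absolute values are averaged. We make no claim for those oracles.

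Second, the results concern black-box access. A learner who could fix $\omega$ or evaluate $\xi$ could remove the noise classically. Seeing $\omega$ is not enough: in the instances of Appendix C, $T$ measured samples have distinct labels with high probability and amount to independent Gaussian observations.

Third, we count queries. We have not optimized the constants, and we do not claim that the computation between queries is efficient.

## 5 Conclusion

Under shared additive noise, the quadratic speedup of QMC is not the limit for quantum safe-set optimization. For the SE kernel in fixed dimension and resolution $T^{-2}$, the optimal expected nominal-set regret is $\Theta(\sqrt{\log T})$ on a finite grid and is bounded on a convex body. The dependence of the constants on the number of actuators remains open, as does the case of noise that enters the response nonlinearly.

## Appendix A. Proofs of Lemma 2 and Proposition 1

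Let $\Pi_n$ project onto the symmetric subspace of $n$ registers. For a unit vector $v$ and $w\perp v$,
$$\Pi_nv^{\otimes n}=v^{\otimes n},\qquad\|\Pi_n(w\otimes v^{\otimes(n-1)})\|^2=\|w\|^2/n. \tag{2}$$
The second identity holds because the $n$ placements of $w$ are orthogonal. It remains true if $w$ is entangled with an ancilla.

**Proof of Lemma 2.** At a constant cost we may assume $n\ge(2e/a)^2$. Let $U=\{u\in\mathbb Z:|hu|\le D+2h\}$. Let $m$ be the least positive integer with
$$|U|\,n^{-am/8}\le\tfrac12\sqrt{a/2}.$$
Then $m=O(q)$. Prepare $m$ blocks, each in the state $\psi_x\otimes\psi_r^{\otimes(n-1)}$, and call the joint state $\Psi$.

A block *passes test $u$* if it lies in the range of $X_1^u\Pi_nX_1^{-u}$, where $X_1$ acts on its first register. By (2), this has probability $p_u^2+(1-p_u^2)/n$. Let $E_u$ project onto the event that at least $am/2$ blocks pass test $u$.

If $p_u=0$, the Chernoff bound gives
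$$\|E_u\Psi\|^2\le\big(2e/(an)\big)^{am/2}\le n^{-am/4}.$$
Let $u^*$ maximize $p_u$. The fraction of blocks passing test $u^*$ lies in $[0,1]$ and has mean at least $a$. Hence $\|E_{u^*}\Psi\|^2\ge a/2$.

Choose a uniformly random residue class modulo 5. Measure $\{E_u,I-E_u\}$ for the members of $U$ in this class, in increasing order, until one accepts. With probability $1/5$ the class contains $u^*$, and then all its other members have $p_u=0$ by (1). For the tests preceding $u^*$, telescoping gives
$$\Big\|\prod_u(I-E_u)\Psi-\Psi\Big\|\le\sum_u\|E_u\Psi\|\le\tfrac12\sqrt{a/2}.$$
Given this class, $u^*$ is therefore the first accepted value with probability at least $a/8$.

Finally, verify an accepted value $u$ by measuring a fresh state $\mathcal O_r^\dagger X^{-u}\mathcal O_x|0\rangle$. The outcome is $|0\rangle$ with probability $p_u^2$, and in that case return $hu$. If no value is accepted or verification fails, start again.

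By (1), every returned value is within $2h$ of $\Delta$. Each attempt succeeds with probability at least $a^2/40$, which gives the expected query counts. ∎

**Proof of Proposition 1.** Regard the response register as $\mathbb Z_\Lambda$, with $\Lambda$ large enough to avoid wrap-around. The observable $Z_u=X_1^u\,\mathrm{SWAP}\,X_1^{-u}$ has norm one and mean $p_u^2$ on $\psi_x\otimes\psi_r$.

Measure the unordered pair $\{\nu,\nu'\}$ of Fourier indices of the two response registers. If $\nu=\nu'$, every $Z_u$ acts as SWAP, which we measure. Otherwise, the two orderings of the full registers form a qubit. On it, $Z_u$ acts as $\cos\varphi_u\,\sigma_x+\sin\varphi_u\,\sigma_y$, where $\varphi_u=2\pi u(\nu'-\nu)/\Lambda$.

Measure one of these two Pauli operators at random, and multiply the outcome by $2\cos\varphi_u$ or $2\sin\varphi_u$ accordingly. One experiment thus gives an estimate in $[-2,2]$ of every $p_u^2$, with conditional bias at most $a/8$.

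By Azuma's inequality, $O(b)$ repetitions put all averages for $u\in U$ within $a/4$ of $p_u^2$, except with probability $h$. The largest average then has $p_u\neq0$.

Use this measurement for every pair in Algorithm 1. By Lemma 3 below, there are $O(h^{-1/16})$ steps and their widths have bounded sum. The expected regret is $O(b+T\sqrt h+Th^{15/16})=O(b)$. ∎

## Appendix B. Proof of Theorem 2

**Lemma 3 (Number of wide steps).** *There are constants $A,c_0>0$ such that, in any sequence of steps on one candidate set, at most $Aw^{-1/8}$ steps have width in $(w,2w]$, for each $w\in(0,1]$. The sets $S$ may vary between steps, and the recorded estimates need not be correct.*

**Proof.** Suppose there are $n=\lfloor Aw^{-1/8}\rfloor+1$ such steps. For the $i$-th, let $z_i=\phi(x_i)-\phi(x_i')$, and let $v_i=u_i-u_i'$ attain the width. Then $\|v_i\|\le1/2$ and $\langle v_i,z_i\rangle>w$.

Both $u_i$ and $u_i'$ satisfy all earlier records. If $c_0$ is small in terms of $A$, then
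$$\sum_{l<i}\langle v_i,z_l\rangle^2\le4n\,\eta(2w)^2\le w^2 .$$
Put $m=\lceil w^{-2}\rceil$ and $V_i=I+m\sum_{l<i}z_l\otimes z_l$. Then $\langle v_i,V_iv_i\rangle\le2mw^2$, so Cauchy–Schwarz gives $m\langle z_i,V_i^{-1}z_i\rangle\ge1/2$. Consequently $\det V_{i+1}\ge\frac32\det V_i$.

Since $z_i\otimes z_i\preceq2\phi(x_i)\otimes\phi(x_i)+2\phi(x_i')\otimes\phi(x_i')$, we obtain
$$n\log\tfrac32\le\log\det V_{n+1}\le2\gamma_{4mn}=O\big((mn)^{1/17}\big).$$
Thus $n\le Cw^{-1/8}$ with $C$ independent of $A$ and $c_0$. Taking $A>C$ gives a contradiction. ∎

Summing over dyadic ranges of widths gives, for $w\in(0,1]$,
$$\#\{W>w\}=O(w^{-1/8}),\quad\sum_{W>w}W^{-1/8}=O(w^{-1/4}),\quad\sum_{W\le w}W=O(w^{7/8}),\quad\sum W^{1/4}=O(1). \tag{3}$$
These bounds hold on every execution.

Every step of either algorithm has $W>\sqrt h$, because $e^{-j}\ge e^{-\sqrt b}\ge\sqrt h$. Hence $\eta(W)\ge4h$, and a step based on Lemma 2 never removes $f$. An accurate QMC step has error at most $\eta(W)/2+2h\le\eta(W)$, so it does not remove $f$ either.

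**Lemma 4 (Cost of a reference).** *For $b^{1/10}/2\le j\le\sqrt b$, the procedure $\mathrm{Reference}(S,j)$ returns a point with expected gap $O(e^{-j})$ and incurs expected regret $O(b^{1/4}j^{1/2})$.*

**Proof.** By (3), the loop has $O(e^{j/8})$ steps. Whatever $r$ is, the probability that some QMC call in the loop fails is therefore $O(e^{-j})$. If none fails, $f$ stays in the private set and the output has gap at most $e^{-j}$. This proves the first claim, with a constant independent of the recursion depth.

Put $w=j^2/b$. We split the expected regret of the loop into five parts. Parts 1–3 concern steps that begin before any failure, so that both members of the pair have gap at most $W$. In each, we bound the conditional expected regret of a step and sum using (3).

1. *QMC steps.* Each uses $O(jW^{-9/8})$ queries. Their total regret is $O(jw^{-1/4})=O(b^{1/4}j^{1/2})$.
2. *Direct measurements.* Their total regret is $O(bw^{7/8})=O(b^{1/8}j^{7/4})$. They occur only when $j\le b^{1/10}$, and then this is $O(b^{1/4}j^{1/2})$.
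3. *Queries at the pair in measurements through $r$.* There are $O(b/j)$ per step in expectation. Their total regret is $O(w^{7/8}b/j)=O(jw^{-1/8})$, which is at most the bound in part 1.
4. *Queries at $r$.* Conditionally on $r$, their expected number is $O(be^{3j/8})$. The expected gap of $r$ is $O(e^{-j/2})$, so they contribute $O(be^{-j/8})$.
5. *Steps after a failure.* Any step uses $O(b^2e^{j/4})$ queries in conditional expectation. These steps contribute $O(e^{-j}\cdot b^2e^{3j/8})$.

Parts 4 and 5 are $O(1)$ because $j\ge b^{1/10}/2$. The loop thus costs $O(b^{1/4}j^{1/2})$. The recursive calls at $j/2,j/4,\dots$ add a geometric series. ∎

**Proof of Theorem 2.** The main candidate set records only estimates from Lemma 2, so it always contains $f$. Stages with $W\le\sqrt h$ contribute at most $T\sqrt h\le1$ in total.

Consider any other stage, condition on its past, and recall that $j^2=bW$. If $j\le b^{1/10}$, its expected regret is $O(bW)=O(j^2)=O(b^{1/4}j^{1/2})$. Otherwise, Lemmas 2 and 4 bound it by
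$$O\big(b^{1/4}j^{1/2}+Wb/j+be^{j/4}e^{-j}\big)=O(b^{1/4}j^{1/2}).$$
In both cases the bound is $O(\sqrt b\,W^{1/4})$. Interrupting a stage when the budget ends can only lower its regret. Summing with the last estimate in (3) completes the proof. ∎

## Appendix C. Proofs of Theorems 1 and 3

**Hard instances.** Fix $x_1\in S$. Since the kernel matrix is nonsingular, the Hilbert space contains a function $f_1$ equal to $1$ at $x_1$ and to $0$ elsewhere on $S$. Put $\alpha=1/(12\|f_1\|_k)$. The objectives are $f=hs\,f_1$ for integers $s$ with $|hs|\le3\alpha$.

Let $N=\lceil h^{-3}\rceil$. Draw a *table* of independent tags $\tau_i$, uniform on $[N^4]$, and independent noises $\zeta_i\sim\mathcal N(0,\sigma^2/4)$, for $i\in[N]$. Every $P_x$ is uniform on the labels $(i,\tau_i)$, and the response is $f(x)+\zeta_i$ rounded to the nearest multiple of $h$.

With $z_i=\lfloor\zeta_i/h+1/2\rfloor$, the states at $x_1$ and at the other points of $S$ are
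$$\psi_1=N^{-1/2}\sum_i|i,\tau_i\rangle|z_i+s\rangle,\qquad\psi_0=N^{-1/2}\sum_i|i,\tau_i\rangle|z_i\rangle .$$
The blank state $|0\rangle$ has an unused label. For $l\in\{0,1\}$, set
$$v_l=(|0\rangle-\psi_l)/\sqrt2,\qquad\mathcal O_l=I-2|v_l\rangle\langle v_l| .$$
These oracles are self-inverse, map $|0\rangle$ to $\psi_l$, and are defined for every integer $s$.

By Chebyshev's inequality, with probability $1-O(h)$ the $\zeta_i$ have average $|\bar\zeta|\le h/2$ and empirical variance at most $\sigma^2$. Such a table satisfies Assumption 1 with $\xi=\zeta_i-\bar\zeta$ and $\kappa=1$. We call it *valid*.

Different values of $s$ give orthogonal states $\psi_1$. The next lemma shows that, after averaging, a circuit with few queries nevertheless behaves almost analytically in $hs$. Let $L=\lceil h^{-1/2}\rceil$. For real $\theta$, let $\bar P(\theta)$ be the circuit's acceptance probability, averaged over the table and over the $L$ smallest integers $s$ with $hs\ge\theta$.

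**Lemma 5 (Analytic approximation).** *Consider a circuit that makes, in a fixed order, $q\ge1$ controlled queries to $\mathcal O_1$ and $Q\ge q$ controlled queries to $\mathcal O_0$. There is an entire function $\Phi$ with*
$$|\Phi(z)|\le e^{Cq(1+|\operatorname{Im}z|^2)},\qquad\sup_{\theta\in\mathbb R}|\bar P(\theta)-\Phi(\theta)|\le\frac4Q+(CQ)^{8q}h^{1/4}.$$
*If $Q=q$, one can instead obtain error $C^qh^{1/4}$ with the same growth bound. The constant $C$ depends only on $\sigma$.*

**Proof.** *Step 1: replacing queries by copies.* Dilate the circuit to a unitary one. Following Ji, Liu and Song (2018), supply $m=Q^4$ copies of $v_0$ and replace each $\mathcal O_0$ by $I-2\Pi_{m+1}$, acting on the query register and these copies. By (2), each replacement changes the ideal state by at most $2/\sqrt{m+1}$. The acceptance probability therefore changes by at most $4/Q$.

For $\mathcal O_1$ we need far fewer copies. We use the identity $\operatorname{tr}_2[\mathrm{SWAP}(Y\otimes\varrho)]=\varrho Y$, which also underlies Lloyd, Mohseni and Rebentrost (2014). Let $\varrho=|v_1\rangle\langle v_1|$, and let $P_c$ project onto the active value of the control. The linear map
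$$Z\mapsto\operatorname{tr}_2\big[(I-2P_c\otimes\mathrm{SWAP})Z\big]$$
increases trace norms by a factor of at most 3. It sends $Y\otimes\varrho$ to $Y$ multiplied on the left by the controlled oracle. A second copy of $\varrho$ gives multiplication on the right in the same way.

The modified acceptance probability therefore equals
$$\langle V|G|V\rangle,\qquad V=v_0^{\otimes m}\otimes v_1^{\otimes2q},\qquad\|G\|\le9^q,$$
where $G$ is independent of the table and of $s$. If $Q=q$, we may treat both oracles by this exact method. Then $m=2q$ and $\|G\|\le81^q$, with no error.

*Step 2: expanding the copies.* Put $n=m+2q$. In the expansion of $V$, each of the $n$ registers is either blank or holds one table entry. Terms with a repeated entry have total squared norm at most $n^2/N$. Deleting them changes $|V\rangle\langle V|$ by at most $2n/\sqrt N$ in trace norm.

Group the remaining terms by the set $J\subseteq[N]$ of entries that occur and the subset $A\subseteq J$ held in the last $2q$ registers. Their sum is
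$$\sum_{J,A}c_{J,A}\,\Gamma_{J,A}|\tau_J\rangle|z_J+s\mathbf 1_A\rangle,\qquad c_{J,A}\ge0,\quad\sum_{J,A}c_{J,A}^2\le1 .$$
Here $\Gamma_{J,A}$ is, up to sign, the isometry that distributes the listed entries in uniform superposition over their admissible placements. Neither $c_{J,A}$ nor $\Gamma_{J,A}$ depends on the table or on $s$.

For each $J$, the number of possible sets $A$ is at most $B:=\min\{(n+1)^{2q},2^n\}$. Thus $c_J=\sum_Ac_{J,A}$ satisfies $\sum_Jc_J^2\le B$.

*Step 3: cross terms with $J\ne J'$.* A tag that occurs on only one side of an outer product averages to a vector of norm $N^{-2}$. After averaging, these cross terms have total trace norm at most
$$\sum_{J\ne J'}c_Jc_{J'}N^{-2|J\triangle J'|}\le B\big((1+N^{-2})^N-1\big)\le2B/N,$$
where we used $c_Jc_{J'}\le(c_J^2+c_{J'}^2)/2$.

*Step 4: cross terms with $J=J'$ and $A\ne A'$.* Let $p$ be the probability mass function of $z_J$. Averaging over $z_J$ and $s$ gives, on the response variables,
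$$Y=\frac1L\sum_{y\in\mathbb Z^J}\sum_sp(y-s\mathbf 1_A)\,|y\rangle\langle y+s(\mathbf 1_{A'}-\mathbf 1_A)| .$$
For fixed $y$, the bras belonging to different $s$ are orthonormal. Bounding the trace norm by the sum of the row norms gives
$$\|Y\|_1\le\frac1L\sum_y\Big(\sum_sp(y-s\mathbf 1_A)^2\Big)^{1/2}\le L^{-1/2}\sum_y\max_sp(y-s\mathbf 1_A).$$
The mass function $p_1$ of a single $z_i$ is unimodal, with maximum $O(h)$. Since $s$ ranges over $L$ consecutive integers,
$$\sum_{t\in\mathbb Z}\max_sp_1(t-s)\le1+L\max p_1\le2 .$$
As $p$ is a product, $\|Y\|_1\le2^{|A|}L^{-1/2}\le4^qh^{1/4}$. These cross terms have total trace norm at most $4^qBh^{1/4}$.

*Step 5: diagonal terms.* For real $\theta$, let $z^{\theta,A}$ have coordinates $\lfloor(\zeta_i+\theta\mathbf 1_A(i))/h+1/2\rfloor$ for $i\in J$. Define
$$\Phi(\theta)=\sum_{J,A}c_{J,A}^2\,\mathbb E\,\langle\tau_J,z^{\theta,A}|\Gamma_{J,A}^\dagger G\,\Gamma_{J,A}|\tau_J,z^{\theta,A}\rangle .$$
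At $\theta=hs$ this is exactly the contribution of the diagonal terms.

Let $\varphi$ be the density of $\zeta_i$. Each expectation has the form $\int F(t)\prod_{i\in A}\varphi(t_i-\theta)\,dt$ with $|F|\le\|G\|$. For complex $\theta$,
$$|\varphi(t-\theta)|=\varphi(t-\operatorname{Re}\theta)\,e^{2|\operatorname{Im}\theta|^2/\sigma^2}.$$
Hence $\Phi$ is entire and $|\Phi(z)|\le\|G\|e^{4q|\operatorname{Im}z|^2/\sigma^2}$.

Cauchy's estimate gives $|\Phi'|\le C^q$ on $\mathbb R$. Replacing the average of $\Phi(hs)$ by $\Phi(\theta)$ therefore costs at most $2C^q\sqrt h$. Steps 2–4 cost $O(\|G\|4^qBh^{1/4})$. Finally, $B\le(4Q^4)^{2q}$ in the first construction and $B\le16^q$ in the second. ∎

**Proof of Theorem 3.** We use the two-constants theorem (Ransford, 1995, Sec. 4.3) on the disc $|z|<3\alpha$ slit along $[\alpha,2\alpha]$. It gives an absolute constant $\lambda\in(0,1)$ such that every entire $\Phi$ satisfies
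$$|\Phi(-2\alpha)|\le\Big(\max_{[\alpha,2\alpha]}|\Phi|\Big)^\lambda\Big(\max_{|z|\le3\alpha}|\Phi|\Big)^{1-\lambda}. \tag{4}$$
Choose a large constant $K$, and then a small constant $c$. Put
$$q=\lfloor c\min\{\sqrt b,\log T\}\rfloor,\qquad H=\lceil e^{Kq}\rceil,\qquad Q=(q+1)H .$$
For large $T$ we have $q\ge1$, $H\le\min\{T,h^{-1/16}\}$, and $(CQ)^{8q}=e^{O(Kq^2)}\le h^{-1/8}$.

Suppose a learner has expected regret at most $\alpha q/4$ on all valid instances. Let $\mathcal E$ be the event that at most $q$ of its first $H$ queries are at $x_1$.

A circuit decides $\mathcal E$ by simulating the learner and rejecting when it requests a $(q+1)$-th query at $x_1$. Pad each run of queries to $\mathcal O_0$ to length $H$, and the number of queries to $\mathcal O_1$ to $q$, using queries whose control is off. The circuit then has the form required by Lemma 5.

For valid tables, Markov's inequality gives
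$$\Pr(\mathcal E)\ge\tfrac34\quad\text{if }-3\alpha\le hs\le-\alpha,\qquad\Pr(\mathcal E)\le\frac{\alpha q/4}{\alpha(H-q)}\le\frac qH\quad\text{if }\alpha\le hs\le3\alpha .$$
The error in Lemma 5 and the probability of an invalid table add up to at most $4/Q+h^{1/8}+O(h)\le3/H$. Therefore $|\Phi(-2\alpha)|\ge1/2$, while $|\Phi|\le4q/H$ on $[\alpha,2\alpha]$.

By (4),
$$\tfrac12\le\big(4qe^{-Kq}\big)^\lambda e^{Cq(1+9\alpha^2)} .$$
For a sufficiently large constant $K$, this fails for every $q\ge1$. Some valid instance thus has expected regret greater than $\alpha q/4$. ∎

**Proof of Theorem 1.** For the upper bound, either apply Lemma 1 twice with accuracy $\epsilon/4$, or run $\mathrm{Compare}(x,r,2)$ and stop it after three times the bound on its expected cost.

For the lower bound, take $S=\{x,r\}$ and $x_1=x$. Pad a $q$-query estimator to a circuit with $q$ queries to each oracle, and accept if its estimate is positive. Then
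$$\bar P(2\epsilon)\ge\tfrac23-O(h),\qquad\bar P(-2\epsilon-2\sqrt h)\le\tfrac13+O(h).$$
Suppose $q\le cb$ for a small constant $c$. Lemma 5 gives $|\bar P-\Phi|\le1/12$, so $|\Phi|\le2$ on $\mathbb R$. Hadamard's three-lines theorem gives $|\Phi(z)|\le2e^{2Cq|\operatorname{Im}z|}$ for $|\operatorname{Im}z|\le1$. Cauchy's estimate with radius $1/q$ then yields $|\Phi'|=O(q)$ on $\mathbb R$.

The values of $\Phi$ at the two displayed points differ by at least $1/7$. Hence $q=\Omega(1/(\epsilon+\sqrt h))$. Since $h^{-1/2}\ge b$, in all cases $q=\Omega(\min\{1/\epsilon,b\})$. ∎

## Appendix D. Proof of Theorem 4

For both kernels, functions of norm at most one extend to entire functions on $\mathbb C^d$ that are uniformly bounded on compact sets. For the SE kernel with length scale $l$, the power-series feature map gives $|u(z)|\le\|u\|_ke^{|\operatorname{Im}z|^2/l^2}$. By Cauchy's estimate, first and second derivatives are also uniformly bounded on compact sets.

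We need a standard extrapolation bound; see Demanet and Townsend (2019) for sharper one-dimensional results.

**Lemma 6.** *Let $v$ be a first partial derivative of a function of norm at most one. Let $\mathcal G$ be a uniform grid of $n^d$ points, $n\ge2$, spanning an axis-parallel cube of side $\ell\le1$ in $\mathcal A$. Then*
$$\sup_{\mathcal A}|v|\le C2^{-n}+(Cn/\ell)^{dn}\max_{\mathcal G}|v| .$$

**Proof.** Let $\mathcal A\subseteq[-R,R]^d$, and let $\pi_\mu$ be the monic polynomial vanishing at the nodes in coordinate $\mu$. Hermite's formula expresses the tensor-product interpolant as
$$(\mathcal Iv)(x)=\frac1{(2\pi i)^d}\oint_{|\zeta_1|=\dots=|\zeta_d|=5R}v(\zeta)\prod_{\mu=1}^d\frac{1-\pi_\mu(x_\mu)/\pi_\mu(\zeta_\mu)}{\zeta_\mu-x_\mu}\,d\zeta .$$
Each ratio $\pi_\mu(x_\mu)/\pi_\mu(\zeta_\mu)$ has modulus at most $2^{-n}$. Comparison with Cauchy's formula gives $|v-\mathcal Iv|\le C2^{-n}$ on $\mathcal A$.

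Each one-dimensional Lagrange basis polynomial is at most $(2Rn/\ell)^{n-1}$ in modulus on $[-R,R]$. This bounds $|\mathcal Iv|$ by the second term. ∎

**Proof of Theorem 4.** The initialization has rounds $i=1,\dots,\lceil2\log_2b\rceil$. At the start of round $i$ we maintain two properties: $f\in\mathcal F$, and $u-u'$ has oscillation at most $2^{1-i}$ on $\mathcal A$ for all $u,u'\in\mathcal F$. Both hold for $i=1$.

In round $i$, let $r$ maximize some member of $\mathcal F$ on $\widehat S_1$. Its gap is at most $2^{1-i}$. For constants $n_0$ and $K$ chosen below, put
$$\ell=\rho2^{-i-1},\qquad n=i+n_0,\qquad\beta=2^{-Ki^2},\qquad t=h/\beta .$$
Since $i^2=O(\log^2b)$, we have $h\le\beta^2$ for small $h$. Thus $t\le\beta\le\ell$ when $K$ is large.

By thickness, $\widehat S_1\cap B(r,2^{-i})$ contains a cube of side $2\ell$. All its points have gap $O(2^{-i})$, because $f$ is uniformly Lipschitz. Place a uniform grid $\mathcal G$ of $n^d$ points on the subcube of side $\ell$ at its lowest corner.

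For each $x\in\mathcal G$ and each coordinate vector $e_\mu$, run $\mathrm{Compare}(x+te_\mu,x,2)$ with the Lipschitz bound $D=Ct$. Record the result with tolerance $2h$, which keeps $f$ in $\mathcal F$. Since $D/h=C/\beta$, each comparison uses $O(i^2)$ queries in expectation. The round has expected regret $O(i^{d+2}2^{-i})$.

For any remaining $u,u'$, Taylor's formula gives
$$|\partial_\mu(u-u')|\le4h/t+Ct=O(\beta)\quad\text{on }\mathcal G .$$
Lemma 6 bounds this derivative throughout $\mathcal A$ by $C2^{-i-n_0}+2^{C'i^2}\beta$, where $C'$ depends on $n_0$ but not on $K$. Choose $n_0$ large, and then $K$ large. The oscillation of $u-u'$ is then at most $2^{-i}$, which restores the invariant.

The initialization has expected regret $O(\sum_ii^{d+2}2^{-i})=O(1)$. Afterwards every width is at most $b^{-2}$, on every nominal safe set, so Algorithm 1 makes only direct measurements. The proof of Lemma 3 is unaffected by the additional records. By (3), the remaining expected regret is
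$$O\big(b\cdot(b^{-2})^{7/8}\big)+T\sqrt h=O(1). \qquad ∎$$
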